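\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathcal S^{d-1}}
\newcommand{\SL}{\mathrm{SL}_d(\R)}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\mathbf p}
\newcommand{\bv}{\mathbf v}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Preference Dynamics Under Shared Recommendations:\\ One Feed Can Steer Every User}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
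\maketitle

\begin{abstract}
A platform can show everyone the same content, or it can choose content for each user. The geometric model of biased assimilation draws a sharp line between the two. Shared content polarizes a population and cannot address its members separately, while personalized content can hold or move each preference on its own \citep{hazla2019,dean2022}. The results on shared content for this model assume that all users are exactly equally susceptible.

We show that the line disappears when susceptibilities differ, however slightly. For any $n$ users with distinct step sizes, a single feed, fixed in advance and shown to everyone, moves each user from an arbitrary initial preference exactly to an arbitrary individual target. The worst-case number of rounds lies between $2L$ and $4L$ plus a logarithmic term, in every dimension. Here $L$ is an explicit function of the step sizes, and it is linear in $n$ for random populations. For two tasks we find the leading constant: reversing complete polarization costs $L$ rounds, and splitting a consensus into two prescribed camps costs $2L$.

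We also construct feeds of nearly linear length that tolerate noise and use a finite catalog. Finally, for decreasing step sizes and every catalog, we prove that shared feeds can approximately reach all configurations of preferences if and only if personalized feeds can.
\end{abstract}

\section{Introduction}

Concern about the influence of recommender systems tends to focus on personalization. A platform that chooses content for each person appears able to push each person in a different direction. A front page seen by everybody appears to be a much blunter instrument. This intuition supports a natural remedy for manipulation, which is to show all users the same feed.

Existing theory agrees with the intuition. In the model of \citet{hazla2019}, a user's preference vector moves toward content she likes and away from content she dislikes. Under a shared feed, random content drives the population to two opposite poles. Even a strategic broadcaster can bring a group to agreement only if the group starts in a common hemisphere, and a fully polarized population stays polarized forever \citep{gaitonde2021}. \citet{dean2022} carry the same dynamics over to personalized recommendation and find very different behavior. With a rich enough catalog, each user can be kept near her initial preference or drawn to another direction of the platform's choosing.

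The limits on shared feeds rest on the assumption that every user has the same step size, that is, the same susceptibility to content. We ask what personalization adds to a platform's power once this assumption is dropped. The answer is that it adds speed. The final preferences that personalization can produce can also be produced without it, and we determine how long this takes.

\subsection{Our Contributions}
We keep the update rule of \citet{dean2022} and give each user her own step size.
\begin{itemize}
\item {\bf One feed can place every user exactly at an individual target, and we determine the time required up to a factor of two} and a logarithmic term (Theorem~\ref{thm:main}). The bounds hold for every set of distinct step sizes and do not depend on the dimension. For random step sizes the answer is $\Theta(n)$ rounds.
\item {\bf Complete polarization can be reversed exactly without personalization.} We obtain the optimal leading constant for this task and for sorting a population into two prescribed camps (Theorem~\ref{thm:sharp}).
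\item {\bf The phenomenon survives noise.} In fixed dimension, a feed of length $O(n\log^3 n)$ steers $n$ evenly spaced susceptibility groups to any fixed accuracy. It needs only a finite catalog and inverse-polynomial precision (Theorem~\ref{thm:robust} and Corollary~\ref{coro:noise}).
\item {\bf With decreasing step sizes, every catalog that gives personalized feeds full control gives a shared feed full control} (Theorem~\ref{thm:catalog}). This includes every catalog that satisfies, for all users, the eigenvector condition that \citet{dean2022} introduced in order to avoid manipulation.
\end{itemize}

\section{Related Work}

\subsection{Opinion and Preference Dynamics}
\citet{hazla2019} prove polarization under random content and the hemisphere bound quoted above (their Theorems 3.1 and 4.1). Their Section 1.5 lists agent-dependent step sizes, targeting and noise as variants left for future work. Our results show that the first of these supplies the second. \citet{gaitonde2021} and \citet{alidou2025} prove polarization for related update rules and for pairwise exchange. \citet{dean2022} study one user at a time, and we build on the transfer matrices they use for identifying initial preferences. \citet{agarwal2023} study recommendation to a single user under a different model of adaptive preferences.

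\subsection{Control of Ensembles}
The idea that a spread in parameters lets one input steer many systems comes from ensemble control. See \citet{li2006} for spin ensembles, \citet{dirr2012} and \citet{belhadj2015} for bilinear systems, and \citet{helmke2014} for linear systems. These works give conditions for controllability, typically through Lie brackets and polynomial approximation. The first step in the proof of Theorem~\ref{thm:catalog} is an argument of that kind. Our setting has further obstacles: the group is not compact, exposure to an item cannot be negative, and with fixed step sizes it cannot be made small. We know of no earlier bounds that determine the optimal steering time as in Theorems~\ref{thm:main} and~\ref{thm:sharp}.

\subsection{Polynomial Methods in Signal Processing}
As a function of the step size, the transfer matrix of a feed is a paraunitary matrix polynomial. The factorization in Lemma~\ref{lem:realize} is classical in that subject \citep{vaidyanathan1993}. Combining it with spectral factorization is the basis of Shinnar--Le Roux pulse design \citep{pauly1991} and of quantum signal processing \citep{low2016,haah2019}. Those methods prescribe values on the unit circle, whereas we must prescribe all coordinates at points outside it. The closest work is \citet{rossi2023}, whose $SU(1,1)$ signal processing is equivalent to our case $d=2$. They study which functions a matrix entry can approximate. The quantities $\delta_u$ below are the separation constants from the interpolation theorem of \citet{carleson1958}. Section~\ref{sec:robust} borrows frequency-selective excitation from magnetic resonance, and its dyadic estimate is in the spirit of \citet{christ2001}.

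\section{Setting}

There are $n\ge2$ users and a catalog of items $Q\subseteq\Sph$, with $d\geq 2$. User $u$ has a preference $p^u_t\in\Sph$ and a \emph{susceptibility} $\eta_u>0$. When she is shown the item $q_t$,
\[
p^u_{t+1}\ \propto\ p^u_t+\eta_{u,t}\,(q_t^\top p^u_t)\,q_t .
\]
Throughout, $\propto$ means equality up to a \emph{positive} factor. Following \citet{dean2022}, step sizes are either fixed, $\eta_{u,t}=\eta_u$, or decreasing, $\eta_{u,t}=\eta_u/(t+s)$ with $s\ge1$.

A \emph{feed} of length $T$ is a sequence $q_0,\dots,q_{T-1}\in Q$ that is chosen in advance and shown to all users. A \emph{configuration} is a tuple $\bp=(p_1,\dots,p_n)$ of unit vectors. A feed \emph{takes $\bp$ to $\bv$} if $p_0^u=p_u$ leads to $p_T^u=v_u$ for every $u$. The configuration $(e,\dots,e)$ is the \emph{consensus at $e$}. Two users with the same susceptibility and the same preference can never be separated, so we assume
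\[
\eta_1<\eta_2<\dots<\eta_n .
\]
Step sizes are fixed until Section~\ref{sec:catalog}. Put $z_u=1+\eta_u$ and $w_u=1/z_u$, and define
\[
B_q(z)=(I-qq^\top)+z\,qq^\top,\qquad \Phi(z)=B_{q_{T-1}}(z)\cdots B_{q_0}(z).
\]
Then $p_T^u\propto\Phi(z_u)p^u_0$, so all users evaluate the same matrix polynomial, each at her own point. The matrix $B_q(z)$ has inverse $B_q(1/z)$ and determinant $z$. It is unitary when $|z|=1$, and $B_q(z)\succeq I$ when $z\ge1$.

Our bounds use the quantities
\begin{equation}\label{eq:L}
\delta_u=\prod_{u'\ne u}\frac{|\eta_u-\eta_{u'}|}{\eta_u+\eta_{u'}+\eta_u\eta_{u'}}
=\prod_{u'\ne u}\frac{|w_u-w_{u'}|}{1-w_uw_{u'}},\qquad
L=\max_u\frac{\log(1/\delta_u)}{\log(1+\eta_u)},
\end{equation}
and $\tau=\log(1+\eta_1)$. Informally, $\delta_u$ measures how well user $u$ stands out from the others, and one item amplifies a difference in her preference by at most a factor $1+\eta_u$.

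\begin{remark}
The designer of the feed knows the susceptibilities and initial preferences. With noiseless ratings $y_t=q_t^\top p_t$, learning them requires no personalization. Show each coordinate vector twice in a row. This feed has $\Phi(z)=z^2I$, so it returns every user to her starting point. Unless that point lies on a coordinate axis, some repeated item gives ratings $y,y'$ with $0<|y|<1$, and $y'^{-2}-1=z^{-2}(y^{-2}-1)$ determines $z$. The normalizing factors $(1+(z^2-1)y_t^2)^{1/2}$ are then known, and the ratings determine the coordinates of $p_0$.
\end{remark}

\section{Exact Steering with a Shared Feed}\label{sec:exact}

In this section $Q=\Sph$, as in \citet{hazla2019}. Let $T^\star$ be the least $T$ such that, for all configurations $\bp$ and $\bv$, some feed of length at most $T$ takes $\bp$ to $\bv$.

\begin{thm}\label{thm:main}
For all distinct susceptibilities and every $d\ge2$,
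\[
2L\ \le\ T^\star\ \le\ 4\left\lceil L+\frac{5\log(4n)}{\tau}\right\rceil .
\]
\end{thm}

In particular, the final preferences produced by any personalized policy, over any horizon, can be reproduced exactly by a shared feed. Any population can be brought to exact consensus, whether or not it starts in a hemisphere. After the targets are reached, cycling through an orthonormal basis returns every user to her target once every $d$ rounds.

For two tasks the upper and lower bounds have the same leading term. Write
\[
T_K=\left\lceil L+\frac{\log(112\,n^2K^2)}{\tau}\right\rceil .
\]

\begin{thm}\label{thm:sharp}
Let $e,e'$ be orthonormal.
\begin{enumerate}
\item[(a)] Let $K\ge\sqrt2$, and suppose $|e^\top v_u|\ge1/K$ for all $u$. The polarized configuration $(\sgn(e^\top v_u)\,e)_u$ can be taken to $\bv$ in at most $T_K$ rounds, and $\bv$ can be taken to it in at most $T_K$ rounds. For some such $\bv$, each direction needs at least $L-1/\tau$ rounds.
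\item[(b)] For any signs $s_u\in\{\pm1\}$, the consensus at $e$ can be taken to $(s_ue')_u$ in at most $2T_{\sqrt2}$ rounds. For some signs this needs at least $2L$ rounds.
\end{enumerate}
\end{thm}

The polarized configuration in (a) is the limit of $\bv$ when the item $e$ is shown forever \citep[Proposition 1]{dean2022}. So the effect of unlimited exposure can be undone exactly, for everyone at once, in finite time. The next result shows that for typical populations the logarithmic terms are negligible. It is proved in Appendix~\ref{app:random}.

\begin{prop}\label{prop:random}
Suppose the susceptibilities are independent samples from a bounded density $\mu$ with support $[\eta_-,\eta_+]\subset(0,\infty)$. Then almost surely
\[
\frac Ln\ \longrightarrow\ \max_{\eta\in[\eta_-,\eta_+]}\ \frac1{\log(1+\eta)}\int\log\frac{\eta+\eta'+\eta\eta'}{|\eta-\eta'|}\,\mu(\eta')\,d\eta'\ \in(0,\infty).
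\]
\end{prop}

For the uniform density on $[\eta,(1+\Delta)\eta]$ with $\eta\le1$ and $\Delta\le1/2$, this gives $T^\star=\Theta\big(\frac n\eta\log\frac1\Delta\big)$ for large $n$. The amount of heterogeneity enters only through a logarithm. For comparison, the best item turns a single user by an angle $\Theta(\eta)$, so personalization needs $\Theta(1/\eta)$ rounds. For fixed $\Delta$, a shared feed therefore takes as long, up to a constant, as serving the users one after another.

\subsection{Feeds as Polynomials}

\begin{definition}
A \emph{unit polynomial} is a polynomial $x(z)=\sum_k x_kz^k$ with $x_k\in\R^d$ such that $\|x(z)\|=1$ for all complex $z$ with $|z|=1$. Equivalently,
\begin{equation}\label{eq:unit}
x(z)^\top x(1/z)=1\quad\text{for all } z\neq0 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:realize}
Fix $e\in\Sph$. The functions $x(z)=\Phi(z)e$ that arise from feeds of length at most $T$ are exactly the unit polynomials of degree at most $T$ with $x(1)=e$. They satisfy $\|x(z)\|\geq1$ for real $z\geq1$.
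\end{lemma}
\begin{proof}
The listed properties of $\Phi(z)e$ follow from those of $B_q$. Conversely, let $x$ be a unit polynomial of degree $k$ with $x(1)=e$. If $k=0$, use the empty feed. Otherwise the coefficient of $z^k$ in \eqref{eq:unit} gives $x_k^\top x_0=0$. Let $q=x_k/\|x_k\|$ and
\[
y(z)=B_q(1/z)x(z)=(I-qq^\top)x(z)+z^{-1}qq^\top x(z).
\]
The coefficients of $z^k$ and $z^{-1}$ vanish, so $y$ is a unit polynomial of degree less than $k$ with $y(1)=e$. By induction some feed realizes $y$. Appending $q$ to it realizes $x$.
\end{proof}

An item cannot be un-shown, but this description reveals a symmetry between leaving a consensus and entering it.

\begin{lemma}\label{lem:reverse}
The consensus at $e$ can be taken to $\bv$ in at most $T$ rounds if and only if $\bv$ can be taken to the consensus at $e$ in at most $T$ rounds.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:realize}, the first statement says that $x(z_u)\propto v_u$ for all $u$, for some unit polynomial $x$ of degree at most $T$ with $x(1)=e$. If $\Psi$ is the transfer matrix of a feed played in reverse order, then $\Phi(z_u)^{-1}=\Psi(w_u)$. So the second statement says that $y(w_u)\propto v_u$ for all $u$, for some polynomial $y$ in the same class. The substitution $y(w)=w^Tx(1/w)$ is an involution of this class that exchanges the two conditions.
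\end{proof}

\subsection{Lower Bounds}

The hard instances ask users with neighboring susceptibilities to disagree.

\begin{lemma}\label{lem:alternate}
Let $f$ be a real polynomial with $|f|\le1$ on the unit circle and $(-1)^uf(w_u)>0$ for all $u$. Then $|f(w_u)|\le\delta_u$ for all $u$.
\end{lemma}
\begin{proof}
For $j=1,\dots,n-1$ there is a zero $\zeta_j$ of $f$ between $w_{j+1}$ and $w_j$. The factors $(w-\zeta_j)/(1-\zeta_jw)$ have modulus one on the circle. Dividing $f$ by them and applying the maximum principle gives
\[
|f(w_u)|\le\prod_{j=1}^{n-1}\frac{|w_u-\zeta_j|}{1-w_u\zeta_j}.
\]
Each factor increases as $\zeta_j$ moves away from $w_u$ in $(0,1)$. Move $\zeta_j$ to the endpoint of its interval that is farther from $w_u$. These endpoints are the points $w_{u'}$ with $u'\ne u$, each used once, so the product becomes $\delta_u$.
\end{proof}

\begin{prop}\label{prop:lower}
Suppose a feed of length $T$ takes a consensus to $\bv$, and $(-1)^ue'^\top v_u\ge c>0$ for all $u$ and some unit vector $e'$. Then $T\ge L-\log(1/c)/\tau$. If $v_u=(-1)^ue'$ for all $u$, then $T\ge2L$.
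\end{prop}
\begin{proof}
Let the consensus be at $e$ and let $x(z)=\Phi(z)e$. Lemma~\ref{lem:alternate} applied to $f(w)=w^Te'^\top x(1/w)$ gives
\begin{equation}\label{eq:lower}
c\,\|x(z_u)\|\le z_u^T\delta_u\quad\text{for all }u.
\end{equation}
Since $\|x(z_u)\|\ge1$, the first claim follows. For the second, $c=1$ and $x(z_u)=(-1)^u\|x(z_u)\|e'$. By \eqref{eq:unit},
\[
(-1)^ue'^\top x(w_u)=1/\|x(z_u)\|>0.
\]
A second application of Lemma~\ref{lem:alternate}, now to $f(w)=e'^\top x(w)$, gives $\|x(z_u)\|\ge1/\delta_u$. With \eqref{eq:lower} this yields $z_u^T\delta_u^2\ge1$ for all $u$.
\end{proof}

The first bound shows that about $L$ rounds are needed even when users only have to end up roughly on the correct side.

\subsection{Designing the Feed}

We first solve a linear interpolation problem and then correct its solution to a unit polynomial. Write $\|\cdot\|_\infty$ for the supremum norm on the unit circle. For polynomials it equals the supremum on the closed disk.

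\begin{lemma}\label{lem:basis}
Let $0<\theta\le1$, and suppose $z_u^T\delta_u\ge14n^2/\theta$ for all $u$. There are real polynomials $\ell_1,\dots,\ell_n$ of degree at most $T$ with
\[
\ell_u(1)=0,\qquad \ell_u(z_{u'})=\mathbf 1\{u=u'\},\qquad \sum_u\|\ell_u\|_\infty\le\theta .
\]
\end{lemma}
\begin{proof}
Define
\[
b(w)=\prod_{u'}\frac{w-w_{u'}}{1-w_{u'}w},\qquad b_u(w)=\prod_{u'\ne u}\frac{w-w_{u'}}{1-w_{u'}w},\qquad r_u=\frac{b_u-b}{b_u(w_u)} .
\]
Then $|b_u(w_u)|=\delta_u$, $r_u(1)=0$ and $r_u(w_{u'})=\mathbf 1\{u=u'\}$. Hardy's inequality \citep[Chapter 3]{duren1970} states that a function $f=\sum_k f_kw^k$ analytic on the closed disk satisfies
\[
\sum_{k\ge1}|f_k|\le\frac12\int_0^{2\pi}|f'(\ee^{i\nu})|\,d\nu .
\]
Each factor of $b$ traverses the unit circle once, so for a product of $m$ factors the integral is at most $2\pi m$. Hence the absolute values of the Taylor coefficients of $r_u$ sum to at most $(2+\pi(2n-1))/\delta_u\le7n/\delta_u$.

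Let $\eps=\theta/(2n)$. For $|z|\ge1$, expand
\[
g_u(z)=(z/z_u)^T\,r_u(1/z)=\sum_{j\le T}g_{u,j}z^j,\qquad \sum_j|g_{u,j}|\le\frac{7n}{z_u^T\delta_u}\le\eps .
\]
This function has the required values at $1,z_1,\dots,z_n$. Replace each negative power of $z$ by the constant $1$, and call the resulting polynomial $\hat\ell_u$. Then $\hat\ell_u(1)=0$ and $\|\hat\ell_u\|_\infty\le\eps$. Also $|\hat\ell_u(z_{u'})-\mathbf 1\{u=u'\}|\le\eps$, because $|1-z_{u'}^{j}|\le1$ for $j<0$.

In the maximum row sum norm, the matrix $E=(\hat\ell_u(z_{u'}))_{u,u'}$ satisfies $\|E-I\|\le n\eps\le1/2$, so $\|E^{-1}\|\le2$. The polynomials $\ell_u=\sum_j(E^{-1})_{uj}\hat\ell_j$ take the required values, and $\|\ell_u\|_\infty\le2\eps=\theta/n$.
\end{proof}

\begin{prop}\label{prop:spread}
Let $K\ge1$ and $e\in\Sph$, and suppose $e^\top v_u\ge1/K$ for all $u$. Then the consensus at $e$ can be taken to $\bv$ in at most $T_K$ rounds.
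\end{prop}

We choose the component of $x(z)$ orthogonal to $e$ by interpolation. The component along $e$ is then dictated by the norm constraint. It is a polynomial of high degree evaluated outside the disk, where its size on the circle gives almost no control. The identity \eqref{eq:unit} resolves this by moving the evaluation inside the disk.

\begin{proof}
Write $v_u\propto e+\xi_u$ with $\xi_u\perp e$ and $\|\xi_u\|\le K$. Lemma~\ref{lem:basis} applies with $T=T_K$ and $\theta=1/(8K^2)$. For $c\in[1/2,2]^n$ let
\[
h_c(z)=\sum_uc_u\,\ell_u(z)\,\xi_u .
\]
Then $h_c(1)=0$, $h_c(z_u)=c_u\xi_u$ and $\|h_c\|_\infty\le1/(4K)$. On the circle, $1-\|h_c\|^2$ lies in $[15/16,1]$. By the Fej\'er--Riesz theorem there is a real polynomial $a_c$ of degree at most $T$, with no zeros in the closed disk, such that
\begin{equation}\label{eq:FR}
a_c(z)\,a_c(1/z)=1-h_c(z)^\top h_c(1/z).
\end{equation}
Since $h_c(1)=0$, we may choose its sign so that $a_c(1)=1$. Then $a_c>0$ on $[0,1]$. As $\log|a_c|$ is harmonic in the disk, $\log a_c(w_u)$ is the average of $\frac12\log(1-\|h_c\|^2)$ over the circle against the Poisson kernel at $w_u$. In particular $a_c(w_u)\in[0.96,1]$, and so
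\[
D_u(c):=a_c(w_u)+\xi_u^\top h_c(w_u)\in[0.71,\,1.25].
\]
Thus $\Gamma(c)=(1/D_u(c))_u$ maps the cube $[1/2,2]^n$ into itself.

We check that $\Gamma$ is a contraction. If $\max_u|c_u-c'_u|=\rho$, then $\|h_c-h_{c'}\|_\infty\le\rho/(8K)$. The function $y\mapsto\frac12\log(1-y^2)$ is $\frac4{15}$-Lipschitz on $[0,1/4]$, so the Poisson formula gives
\[
|a_c(w_u)-a_{c'}(w_u)|\le|\log a_c(w_u)-\log a_{c'}(w_u)|\le\rho/30 .
\]
Therefore each coordinate of $\Gamma$ changes by at most $(\frac1{30}+\frac18)\rho/0.71^2\le\rho/3$.

Let $c$ be the fixed point, so that $c_uD_u(c)=1$. Evaluating \eqref{eq:FR} at $z_u$ gives
\[
a_c(z_u)\,a_c(w_u)=1-c_u\xi_u^\top h_c(w_u)=c_u\,a_c(w_u),
\]
and hence $a_c(z_u)=c_u$. By \eqref{eq:FR}, $x=a_ce+h_c$ is a unit polynomial of degree at most $T$. It satisfies $x(1)=e$ and $x(z_u)=c_u(e+\xi_u)\propto v_u$. Lemma~\ref{lem:realize} turns it into a feed.
\end{proof}

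The proof is constructive. One solves a linear system, iterates $\Gamma$, and reads off the items from last to first as leading coefficients.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
A feed that moves a user from $p$ to $v$ also moves her from $-p$ to $-v$. For (a), apply Proposition~\ref{prop:spread} and Lemma~\ref{lem:reverse} to the targets $\sgn(e^\top v_u)v_u$. For the lower bound take $v_u=(e+(-1)^ue')/\sqrt2$, and use Proposition~\ref{prop:lower} with $c=1/\sqrt2$ together with Lemma~\ref{lem:reverse}. For (b), use (a) twice along the route $e\to(e+s_ue')/\sqrt2\to s_ue'$. The lower bound is Proposition~\ref{prop:lower} with $s_u=(-1)^u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is contained in Theorem~\ref{thm:sharp}(b). For the upper bound, choose a subspace of dimension $k$, with $2\le k\le2n$, that contains every $p_u$ and $v_u$. Let $e,e'$ be a uniformly random orthonormal pair in it. A unit vector $p$ in the subspace satisfies $\Pr[|e^\top p|<y]\le y\sqrt{2k/\pi}$. Indeed, for $k\ge3$ the density of $e^\top p$ is at most $\sqrt{k/(2\pi)}$, and for $k=2$ the probability is $\frac2\pi\arcsin y\le y$.

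Set $K=(2n)^{3/2}$. By a union bound, some pair has $|e^\top p_u|\ge1/K$ and $|e'^\top v_u|\ge1/K$ for all $u$. With $s_u=\sgn(e^\top p_u)$ and $s'_u=\sgn(e'^\top v_u)$, follow the route
\[
p_u\ \longrightarrow\ s_ue\ \longrightarrow\ \frac{s_ue+s_u'e'}{\sqrt2}\ \longrightarrow\ s_u'e'\ \longrightarrow\ v_u .
\]
Each arrow takes at most $T_K$ rounds by Theorem~\ref{thm:sharp}(a), and $112n^2K^2=896n^5\le(4n)^5$.
\end{proof}

\section{Steering Under Noise}\label{sec:robust}

The feeds above pass through exact polarization and then amplify very small differences between users, so they may also amplify errors. We now show that a different construction avoids this at little cost in length. It also applies to a continuum of users.

Fix $d$ and an interval $[\eta_-,\eta_+]\subset(0,\infty)$. In this section, $C$ and the constants in $O(\cdot)$ depend only on these, and $C$ may change from line to line. The \emph{normalized transfer matrix} of a feed of length $T$ is $\bar\Phi(\eta)=(1+\eta)^{-T/d}\,\Phi(1+\eta)\in\SL$.

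\begin{thm}\label{thm:robust}
Let $H:[\eta_-,\eta_+]\to\R^{d\times d}$ be $\Lambda$-Lipschitz with $\Lambda\ge1$, $\tr H=0$ and $\|H\|\le\pi$. For every $0<\eps\le1/2$ there is a feed of length at most $C\Lambda\eps^{-2}\log^3(\Lambda/\eps)$ such that, for all $\eta\in[\eta_-,\eta_+]$,
\[
\|\bar\Phi(\eta)-\exp H(\eta)\|\le\eps,
\]
and the transfer matrix of every contiguous part of the feed has condition number at most $C$. Each item has at most two nonzero coordinates.
\end{thm}

The continuous maps $[\eta_-,\eta_+]\to\SL$ form a connected group, which is generated by any neighborhood of the identity. The theorem therefore implies that \emph{every} such map is a uniform limit of normalized transfer matrices. Apart from continuity, the only constraint on a shared feed is that equally susceptible users undergo the same orientation-preserving linear map.

For example, let $H$ vanish outside a narrow band of susceptibilities. The feed then transforms the preferences in that band and returns all other users to within $O(\eps)$ of where they began. It needs no information about the preferences of those other users.

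\begin{coro}\label{coro:noise}
Suppose $\eta_1,\dots,\eta_n\in[\eta_-,\eta_+]$ are at least $\gamma$ apart, with $\gamma\le1$, and let $0<\eps\le 1/2$. For any $\bp,\bv$ there is a feed of length at most $T=C\gamma^{-1}\eps^{-2}\log^3(1/(\gamma\eps))$ with the following property. Consider any user whose susceptibility is in $[\eta_-,\eta_+]$ and within $\gamma\eps$ of $\eta_u$, and whose initial preference is within $\eps$ of $p_u$. She ends within $C\eps$ of $v_u$, even if an adversary moves her preference by up to $\eps/T$ after every round. The items can be taken from a catalog of size $O(T/\eps)$ that does not depend on the users or the targets.
\end{coro}
\begin{proof}
Choose a skew-symmetric $H(\eta_u)$ of norm at most $\pi$ with $\exp(H(\eta_u))p_u=v_u$. Interpolate linearly between the $\eta_u$ and extend by constants, so that $\Lambda=2\pi/\gamma$ is a Lipschitz constant. Without the adversary, the feed of Theorem~\ref{thm:robust} has error $O(\eps)$. Every part of this feed induces a $C$-Lipschitz map of the sphere, so each disturbance changes the final position by $O(\eps/T)$. Rounding the angle of each item in its coordinate plane to a multiple of $\eps/T$ adds disturbances of the same order.
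\end{proof}

For evenly spaced susceptibilities and fixed accuracy, the length is $O(n\log^3n)$. In that case $L=\Omega(n)$, because every factor of $\delta_u$ is at most $(\eta_+-\eta_-)/(\eta_++\eta_-)$. By Proposition~\ref{prop:lower}, the length is thus optimal up to the logarithmic factor.

The proof of Theorem~\ref{thm:robust} is in Appendix~\ref{app:robust}. It uses a feed whose item rotates at a constant rate. Each user then oscillates at a frequency determined by her susceptibility. A small modulation of the item's angle accumulates only for users whose frequency is in resonance with it, so the desired effect can be assembled from a Fourier series.

\section{Arbitrary Catalogs and Decreasing Step Sizes}\label{sec:catalog}

So far the designer could choose the catalog. We now take an arbitrary finite $Q$ and decreasing step sizes, which is the setting of the stationarity results of \citet{dean2022}. Here the catalog may limit even a personalized policy.

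\begin{definition}
A catalog $Q$ is \emph{steerable} if, for every $p\in\Sph$, the vectors $\pm Ap/\|Ap\|$ are dense in $\Sph$ as $A$ ranges over finite products of matrices $I+cqq^\top$ with $c\ge0$ and $q\in Q$.
\end{definition}

\begin{thm}\label{thm:catalog}
Let $Q$ be any finite catalog, and let $\eta_{u,t}=\eta_u/(t+s)$ with distinct $\eta_u$. The following are equivalent.
\begin{enumerate}
\item[(i)] $Q$ is steerable.
\item[(ii)] For all $\bp,\bv$ and $\eps>0$, separate feeds can bring each user $u$ from $p_u$ to within $\eps$ of $v_u$.
\item[(iii)] For all $\bp,\bv$ and $\eps>0$, one shared feed can bring all users $u$ simultaneously from $p_u$ to within $\eps$ of $v_u$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:catalog}. This result is qualitative and gives no bound on the length of the feed.

The method of \citet{dean2022} keeps a user at $v$ by making $v$ the dominant eigenvector, with a positive eigengap, of a mixture $\Sigma=\sum_i\alpha_iq_iq_i^\top$. Suppose this is possible for a dense set of $v$. By the Lie product formula, $\exp(t\Sigma)$ is a limit of products of the kind in the definition. Moreover, the direction of $\exp(t\Sigma)p$ tends to $\pm v$ whenever $v^\top p\ne0$. So $Q$ is steerable. A catalog on which their method can protect every user therefore also allows arbitrary manipulation through a shared feed. One example consists of the coordinate vectors $e_i$ and the vectors $(e_i\pm e_j)/\sqrt2$, whose mixtures include all symmetric trace-one matrices near $I/d$.

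\section{Conclusion and Discussion}

Under biased assimilation, the limits on the outcomes of mass media come from the assumption that users are equally susceptible. Once susceptibilities differ, a shared feed can address users separately, and the time this takes is governed by the quantity $L$ in \eqref{eq:L}. In this model, verifying that all users saw the same content does not certify that no group was singled out. What a ban on personalization does provide is a limit on speed. For well-spread susceptibilities in a fixed interval, arbitrary steering of $n$ groups takes $\Omega(n)$ rounds. This protects individuals on a large platform far better than it protects a small number of groups.

Our results concern the preferences at the end of a feed. Users may move far along the way, so we make no claim about the cumulative objectives of \citet{dean2022}. The constructions also rely on the form of the update rule and on knowledge of the susceptibilities, up to the tolerances in Corollary~\ref{coro:noise}.

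Three questions remain open. The first is the leading constant in Theorem~\ref{thm:main}, which lies between $2$ and $4$. The second is whether noise tolerance can be had with a length independent of the dimension. The third is which finite catalogs allow simultaneous steering to arbitrary accuracy when step sizes are fixed.

\appendix

\section{Proof of Proposition~\ref{prop:random}}\label{app:random}

Index the users in the order in which they were sampled. Let
\[
G(\eta,\eta')=\log\frac{\eta+\eta'+\eta\eta'}{|\eta-\eta'|}>0,\qquad U(\eta)=\E_{\eta'\sim\mu}\,G(\eta,\eta').
\]
Since $\mu$ is bounded, $U$ is continuous and $\sup_\eta\E\exp(G(\eta,\eta')/2)<\infty$. Given $\eta_u$, the quantity $\log(1/\delta_u)$ is a sum of $n-1$ independent copies of $G(\eta_u,\eta')$. By Bernstein's inequality, for each $\eps>0$ the average of these copies differs from $U(\eta_u)$ by more than $\eps$ with probability exponentially small in $n$. A union bound and the Borel--Cantelli lemma give
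\[
\max_u\left|\frac{\log(1/\delta_u)}{n-1}-U(\eta_u)\right|\to0\quad\text{almost surely}.
\]
The samples almost surely become dense in $[\eta_-,\eta_+]$, and the claim follows. \qed

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

Products of matrices are ordered with later factors on the left.

\subsection{A Lemma About Oscillating Products}

\begin{lemma}\label{lem:product}
Let $2m=2^k$ with $k\geq 1$. Let $\beta_t$, for $-m\le t<m$, be complex numbers with $|\sum_t\beta_t\ee^{i\nu t}|\le\theta$ for all real $\nu$. Suppose the matrices $Z$ and $X_t$ satisfy $\|Z\|\le C_0$ and $\|X_t-\re(\beta_tZ)\|\le C_0|\beta_t|^2$. There are $c,C>0$, depending only on $C_0$, such that if $\theta\le c/k^2$ then
\[
\Big\|\prod_t(I+X_t)-I-\re\Big(Z\sum_t\beta_t\Big)\Big\|\le C\theta^2k^3,
\]
and every initial partial product has norm at most $3$.
\end{lemma}
\begin{proof}
Shift the indices to $0\le t<2^k$ and set $\beta_t=0$ elsewhere. For $l=2^j$, call the intervals $[rl,(r+1)l)$ the blocks of level $j$. The moving sums $\sigma_t=\beta_t+\dots+\beta_{t+l-1}$ have a Fourier series $\hat\sigma(\nu)=\sum_t\sigma_t\ee^{i\nu t}$ satisfying
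\[
|\hat\sigma(\nu)|\le\theta\min\{l,\ \pi/\mathrm{dist}(\nu,2\pi\mathbb Z)\}.
\]
The sums of $\beta_t$ over the blocks are the numbers $\sigma_{rl}$, and
\[
\Big|\sum_r\sigma_{rl}\,\ee^{i\nu rl}\Big|=\Big|\frac1l\sum_{r=0}^{l-1}\hat\sigma(\nu+2\pi r/l)\Big|\le C\theta(1+\log l).
\]
Parseval's identity gives $\sum_r|\sigma_{rl}|^2\le C\theta^2k^2$, and also $\sum_t|\beta_t|^2\le\theta^2$. For a block $\mathcal B$, put $S_{\mathcal B}=\sum_{t\in\mathcal B}X_t$. It follows that at every level,
\[
\sum_{\mathcal B}\|S_{\mathcal B}\|^2\le V:=C\theta^2k^2 .
\]
Choose $c$ small enough that $4k^2V\le1$.

Let $P_{\mathcal B}=\prod_{t\in\mathcal B}(I+X_t)$ and $E_{\mathcal B}=P_{\mathcal B}-I-S_{\mathcal B}$. Let $\rho_j$ be the sum of $\|E_{\mathcal B}\|$ over level $j$, so that $\rho_0=0$. If $\mathcal B$ has halves $\mathcal B'$ and $\mathcal B''$, in that order, then
\[
E_{\mathcal B}=E_{\mathcal B'}+E_{\mathcal B''}+(P_{\mathcal B''}-I)(P_{\mathcal B'}-I).
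\]
Hence, summing over blocks of level $j$,
\[
\rho_{j+1}\le\rho_j+\tfrac12\sum_{\mathcal B}\|S_{\mathcal B}+E_{\mathcal B}\|^2\le\rho_j+V+\rho_j^2 .
\]
Since $(2kV)^2\le V$, induction gives $\rho_j\le2jV$ for $j\le k$. The case $j=k$, together with $\sum_t|\beta_t|^2\le\theta^2$, proves the first claim. Every block has $\|P_{\mathcal B}-I\|\le\sqrt V+2kV\le1/k$, and an initial segment is a disjoint union of at most $k$ blocks. This proves the second claim.
\end{proof}

\subsection{Construction of the Feed}

\paragraph{A rotating item.} First let $d=2$ and write $z=1+\eta$. Let $R_\psi$ be the rotation by $\psi$, let $J=R_{\pi/2}$, and let $D=\diag(z^{1/2},z^{-1/2})$. The item at angle $\psi$ has normalized matrix $A_\psi=R_\psi DR_{-\psi}$. Its inverse is $A_{\psi+\pi/2}$, which is again an item.

Fix $\phi\in(0,\pi/2)$ with $(z^{1/2}+z^{-1/2})\cos\phi<2$ on all of $[\eta_-,\eta_+]$. The matrix $M=R_\phi D$ has eigenvalues $\ee^{\pm i\omega}$, where
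\[
2\cos\omega=(z^{1/2}+z^{-1/2})\cos\phi .
\]
The map $\eta\mapsto2\omega$ is a diffeomorphism onto a closed subinterval of $(0,\pi)$. The eigenprojections of $M$ are smooth in $\eta$, so $\|M^t\|\le C$ for all $t\in\mathbb Z$. The matrices $U_t=R_{-t\phi}M^t$ are therefore bounded. They satisfy $U_0=I$ and $U_{t+1}=A_{-t\phi}U_t$.

\paragraph{A modulated pass.} Given real numbers $\kappa_t$ for $-m\le t<m$, a \emph{pass} consists of the following $4m$ items:
\begin{enumerate}
\item $A_{-t\phi}^{-1}$ for $t=-1,\dots,-m$, with product $U_{-m}$;
\item $A_{-t\phi+\kappa_t}$ for $t=-m,\dots,m-1$;
\item $A_{-t\phi}^{-1}$ for $t=m-1,\dots,0$, with product $U_m^{-1}$.
\end{enumerate}
Its normalized transfer matrix is $\prod_t(I+X_t)$, where
\[
I+X_t=U_{t+1}^{-1}A_{-t\phi+\kappa_t}U_t=M^{-t}\big(M^{-1}R_{\kappa_t}MR_{-\kappa_t}\big)M^t .
\]
At any intermediate time, the normalized transfer matrix is some $U_t$ times an initial partial product of these factors. Expanding the rotations gives
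\[
X_t=\kappa_tM^{-t}YM^t+O(\kappa_t^2),\qquad Y=M^{-1}JM-J .
\]
We have $Y\ne0$, because $D$ does not commute with $J$.

On traceless matrices, the map $X\mapsto M^{-1}XM$ has the three distinct eigenvalues $1$ and $\ee^{\pm2i\omega}$. The real matrix $Y$ lies in the range of this map minus the identity. So $Y=\re Z$ for a unique eigenvector $Z=Z(\eta)$ with eigenvalue $\ee^{2i\omega}$, and $Z$ is smooth in $\eta$. Thus $X_t=\re(\kappa_t\ee^{2i\omega t}Z)+O(\kappa_t^2)$.

Let $\hat\kappa(\nu)=\sum_t\kappa_t\ee^{i\nu t}$ and $2m=2^k$. If $|\hat\kappa|\le\theta\le c/k^2$ everywhere, then Lemma~\ref{lem:product} shows that the pass has normalized transfer matrix
\begin{equation}\label{eq:pass}
I+\re\big(\hat\kappa(2\omega)\,Z\big)+O(\theta^2k^3),
\end{equation}
and that all its intermediate matrices are bounded by $C$.

\paragraph{Reaching all directions.} The set $\{\re(fZ):f\in\mathbb C\}$ is the range of $X\mapsto M^{-1}XM-X$ on real traceless matrices. This range is the plane $\{X:\tr X=\tr(XM)=0\}$. Rotating every item of a pass by $\pi/2$ conjugates everything by $J$, which replaces $M$ by $M'=R_\phi D^{-1}$. With $W=\diag(1,-1)$,
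\[
\tr(JM)=\tr(JM')\ne0,\qquad \tr(WM)=-\tr(WM')\ne0 .
\]
So the two planes are different, and together they span the traceless $2\times2$ matrices.

For general $d$, run a pass in a coordinate plane, and after every second item show each of the other $d-2$ coordinate vectors once. Each batch of $d$ items then has a normalized matrix that acts as before on the plane and as the identity on its complement. The pass now has $2dm$ items. Using both versions in every coordinate plane gives $d(d-1)$ kinds of pass. They satisfy \eqref{eq:pass} with smooth matrices $Z_j(\eta)$, and for each $\eta$ the real-linear map $(f_j)_j\mapsto\sum_j\re(f_jZ_j(\eta))$ is onto the traceless $d\times d$ matrices. Its pseudoinverse is smooth in $\eta$. Hence
\[
H(\eta)=\sum_j\re\big(f_j(2\omega)\,Z_j(\eta)\big)
\]
for complex functions $f_j$ that are bounded by $C$ and are $C\Lambda$-Lipschitz.

\paragraph{Fourier synthesis.} Each $f_j$ is defined on a closed subinterval of $(0,\pi)$. Extend it linearly so that it vanishes at $0$ and $\pi$, and then to a $2\pi$-periodic function by $f_j(-\nu)=\overline{f_j(\nu)}$. By Jackson's theorem, some trigonometric polynomial $F_j$ of degree less than $m$ is uniformly within $C\Lambda/m$ of $f_j$. Averaging $F_j(\nu)$ with $\overline{F_j(-\nu)}$ makes its coefficients real. For $m\ge\Lambda$ we have $|F_j|\le C$.

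Let $N\ge Ck^3$ be an integer. A \emph{sweep} runs one pass of each kind $j$, with $\hat\kappa=F_j/N$. By \eqref{eq:pass}, its normalized transfer matrix is
\[
\exp(H/N)+O\Big(\frac{\Lambda}{mN}+\frac{k^3}{N^2}\Big).
\]
After $r\le N$ sweeps, the matrix is $\exp(rH/N)+O(\Lambda/m+k^3/N)$. Take $m$ to be the least power of two above $C\Lambda/\eps$, and take $N=\lceil Ck^3/\eps\rceil$, with $C$ large enough. Then $N$ sweeps have error at most $\eps$ and total length $O(mN)=O(\Lambda\eps^{-2}\log^3(\Lambda/\eps))$.

Every initial part of the feed has a normalized transfer matrix of norm at most $C$ and determinant one, so its inverse is also bounded. The matrix of a contiguous part is one such matrix times the inverse of another, and therefore has bounded condition number. \qed

\section{Proof of Theorem~\ref{thm:catalog}}\label{app:catalog}

The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are immediate, so assume (i). Write $G=\SL$. We use two published results.
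\begin{enumerate}
\item[(F1)] If $X_1,\dots,X_r$ generate the Lie algebra of a Lie group, then the semigroup generated by the elements $\exp(cX_i)$, $c\ge0$, has nonempty interior \citep{jurdjevic1972}.
\item[(F2)] A subsemigroup of $G$ that has nonempty interior and acts transitively on real projective space is equal to $G$ \citep{sanmartin1995}.
\end{enumerate}
In (F2) it is enough that all orbits be dense. Indeed, if $O$ is a nonempty open subset of the semigroup, then $O^{-1}v$ is open in projective space, so the orbit of any $p$ meets it and therefore contains $v$.

Let $N_q=qq^\top-I/d$. Let $S_n\subseteq G^n$ be the semigroup generated by the tuples $(\exp(c\eta_uN_q))_{u\le n}$ with $c\ge0$ and $q\in Q$. We show that $S_n=G^n$, and then approximate its elements by feeds.

\paragraph{Step 1: $S_n$ has nonempty interior.}
Let $\mathfrak g$ be the Lie algebra generated by the matrices $qq^\top$. Suppose it contains $xy^\top$ for all $x,y$ in a nonzero subspace $W$. This holds when $W$ is the span of one item. If $W\ne\R^d$, then some item $q$ is neither in $W$ nor orthogonal to it, since otherwise $W$ would be invariant under the dynamics, contradicting (i). Let $r$ be the unit vector along the projection of $q$ onto $W$, and let $\gamma=q^\top r>0$. For $y\in W$ orthogonal to $r$,
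\begin{align*}
[qq^\top,rr^\top]&=\gamma(qr^\top-rq^\top), & [qq^\top,\,qr^\top-rq^\top]&=qr^\top+rq^\top-2\gamma qq^\top,\\
[qq^\top,ry^\top]&=\gamma\, qy^\top, & [yr^\top,qq^\top]&=\gamma\, yq^\top .
\end{align*}
So $W$ can be enlarged to $W+\R q$. By induction $\mathfrak g$ contains all matrices, and hence the $N_q$ generate $\mathfrak{sl}_d$.

Let $\mathfrak h$ be the Lie algebra generated by the tuples $(\eta_uN_q)_u$. Choose items with $X=[N_q,N_{q'}]\ne0$. Because $qq^\top$ is a projection, the operator $\mathrm{ad}=[N_q,\cdot\,]$ satisfies $\mathrm{ad}^3=\mathrm{ad}$. Bracketing $(\eta_uN_{q'})_u$ with $(\eta_uN_q)_u$ a total of $2k-1$ times thus shows that $(\eta_u^{2k}X)_u\in\mathfrak h$ for every $k\ge1$. The numbers $\eta_u^2$ are distinct and nonzero, so by the Vandermonde determinant $\mathfrak h$ contains the tuple with $X$ in position $u$ and zeros elsewhere. The matrices that can appear alone in position $u$ form a subspace that is closed under brackets with every $N_q$. This subspace is a nonzero ideal of the simple algebra $\mathfrak{sl}_d$, so it is everything. Hence $\mathfrak h=\mathfrak{sl}_d^{\,n}$, and (F1) applies.

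\paragraph{Step 2: $S_n=G^n$.}
The matrix $\exp(c\eta N_q)$ is a positive multiple of $I+(\ee^{c\eta}-1)qq^\top$. So for $n=1$ the claim follows from (i), Step 1 and (F2). For $n>1$ we may assume by induction that $S_n$ projects onto the first $n-1$ factors $G^{n-1}$, and also onto the last factor $G$. Define
\[
\mathcal K=\{g\in G:(\mathbf 1,g)\in\operatorname{int}S_n\},
\]
where $\mathbf 1$ is the identity of $G^{n-1}$. The interior of $S_n$ is preserved under multiplication by $S_n$ on either side, so $\mathcal K$ is an open semigroup. It is nonempty, because an interior point $(\mathbf k,g)$ can be multiplied by an element of $S_n$ whose first part is $\mathbf k^{-1}$. For each $h\in G$ there are elements $(\mathbf k,h)$ and $(\mathbf k^{-1},h')$ of $S_n$, and then
\begin{equation}\label{eq:sandwich}
h\,\mathcal K\,h'\subseteq\mathcal K .
\end{equation}

Being open, $\mathcal K$ contains a matrix with distinct eigenvalues whose arguments are rational multiples of $\pi$. A power of this matrix is diagonalizable with positive eigenvalues. A small perturbation of that power gives $g\in\mathcal K$ with a simple dominant eigenvalue. Let $x$ and $y$ be the corresponding right and left eigenvectors.

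Given unit vectors $p$ and $v$, choose $h\in G$ with $hx\propto v$, and take $h'$ as in \eqref{eq:sandwich}. Since $\mathcal K$ is open, it contains some $g_0$ with $y^\top g_0h'p\ne0$. The matrices $hg^jg_0h'$ lie in $\mathcal K$, and they send $p$ to vectors whose lines converge to the line of $v$ as $j\to\infty$. So $\mathcal K$ has dense orbits, and $\mathcal K=G$ by (F2). Thus $S_n$ contains $\{\mathbf 1\}\times G$ and projects onto $G^{n-1}$, which gives $S_n=G^n$.

\paragraph{Step 3: approximation by a feed.}
Fix $\bv$ and $\eps$. The group $G$ acts transitively on $\Sph$. By Step 2, every configuration is therefore sent to $\bv$ by some finite word of generators $(q,c)$. The same word sends a neighborhood of that configuration to within $\eps/2$ of $\bv$. By compactness, finitely many words suffice to bring every configuration within $\eps/2$ of $\bv$.

Starting from a time $t_0$, implement a generator $(q,c)$ by repeating $q$ until the sum of $1/(t+s)$ over these rounds first reaches $c$. This happens because the harmonic series diverges. The resulting transfer matrix of user $u$ is
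\[
\exp\Big(\sum_t\log\big(1+\tfrac{\eta_u}{t+s}\big)\,qq^\top\Big).
\]
As $t_0\to\infty$ it tends to $\exp(c\eta_uqq^\top)$, a positive multiple of $\exp(c\eta_uN_q)$. Choose $t_0$ so large that each of the finitely many words is implemented with error less than $\eps/2$, uniformly over configurations. Show arbitrary items until time $t_0$, and then run the word that belongs to the configuration reached. This proves (iii). \qed

\end{document}
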